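# Entropy Maximization with Randomly Pivoted Constraints: An Asymptotic Rate Bound That Depends Only on the Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Row-action methods for entropy maximization under linear equality constraints can be arbitrarily slow. Their rate depends on the data and on the equations chosen to express the constraints. We let Bregman's method take its equations from a simplex tableau, and make one random pivot after each step. Suppose that the constraints have rank $m$, that the prior is positive, and that a positive feasible point exists. Then the iterates converge almost surely from any dual starting vector, and the squared error has asymptotic convergence factor at most $1-1/(m(2+\ln m))$ per step, whatever the data. The proof rests on a nonasymptotic mean square bound for the linearized method, for which the order $m\ln m$ is shown to be sharp. For transportation and balancing constraints, the same linear iteration solves the Newton equations approximately in a nearly linear number of arithmetic operations. For balancing an irreducible matrix, a variant with extra pivots has a global linear rate that depends only on the order of the matrix.

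## 1. INTRODUCTION

Let $A$ be a real $m\times n$ matrix and $u$ a positive vector. We consider the problem

$$\min_x\sum_{j=1}^n x_j\ln\frac{x_j}{u_j}\qquad\text{subject to}\quad Ax=b,\quad x\ge 0. \tag{1.1}$$

We assume throughout that there is a positive feasible point, so that the solution $x^*$ is unique and positive. We also take $\operatorname{rank}A=m\ge1$. This is no restriction, since our method does not depend on which equations are used to describe the set $\{x: Ax=b\}$.

For the classical methods that choice matters a great deal. Elfving [6] showed that MART and Bregman's method behave near $x^*$ like linear SOR, and he found the best relaxation parameter for matrix scaling. He also observed that redundant equations can be useful. In one of his examples, removing two dependent rows raised the convergence factor from $0.07$ to $0.99$. He determined the effect exactly for transportation problems with a constant solution.

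This suggests asking how much can be gained by *adding* redundant equations. We show that they can remove the data from the asymptotic rate bound altogether. Put

$$H_d=\sum_{s=1}^d\frac1s,\qquad H_0=0,\qquad \gamma_d=\frac1{d(1+H_{d-1})}\ \ge\ \frac1{d(2+\ln d)}. \tag{1.2}$$

Our method enforces one equation per step, takes that equation from a simplex tableau, and then pivots once. Under the assumptions above, its iterates satisfy

$$\limsup_{k\to\infty}|x^k-x^*|^{2/k}\le1-\gamma_m\qquad\text{almost surely.} \tag{1.3}$$

Thus each further digit asymptotically takes $O(1+\ln m)$ cycles of $m$ steps. The bound does not involve $n$, $b$, $u$, or the entries of $A$, and there is no parameter to tune.

In Sec. 2 we describe the method and its linear counterpart, and relate them to earlier work. In Sec. 3 we bound the mean square error of the linear method and deduce (1.3). Section 4 shows that the logarithm in the mean square bound cannot be removed. Section 5 treats transportation and other network constraints, for which a linear step costs $O(\ln n)$ amortized operations. In Sec. 6 we prove a global rate for a variant of the method applied to matrix balancing.

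All results assume exact arithmetic, and we report no numerical tests. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the spectral norm. The range and nullspace of $Z$ are $R(Z)$ and $N(Z)$.

## 2. THE ALGORITHMS

We work with vectors of the form

$$x_j=u_j\exp[(A^T\beta)_j-1],\qquad j=1,\dots,n. \tag{2.1}$$

By the Kuhn-Tucker conditions $x^*$ has this form. Hence (2.1) says that $\xi=\ln(x/x^*)$, taken componentwise, lies in $R(A^T)$. The error is measured by

$$\Delta(x)=\sum_jx_j^*\,(e^{\xi_j}-1-\xi_j), \tag{2.2}$$

which is strictly convex in $\xi$ and has compact sublevel sets.

Let $t^Tx=\tau$, with $t\ne0$, be a linear combination of the equations $Ax=b$. The *Bregman step* for this equation replaces $x_j$ by $x_je^{\lambda t_j}$, with $\lambda$ chosen so that the equation holds. The derivative of $\Delta$ along this curve is $\sum_jt_jx_je^{\lambda t_j}-\tau$. So $\lambda$ exists, is unique, and minimizes $\Delta$ on the curve. By the implicit function theorem it depends smoothly on $x$.

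A *basis* of $A$ is a set $B$ of $m$ column indices such that $A_B$ is nonsingular. We write $B-i+j$ for $(B\setminus\{i\})\cup\{j\}$.

**Method E.** Start with any basis $B$ and any $x$ of the form (2.1). Repeat the following step.

(a) Choose $i\in B$ uniformly at random. Let $t^Tx=\tau$ be the row of the tableau $A_B^{-1}(A\,|\,b)$ with $t_i=1$ and $t_l=0$ for $l\in B-i$.

(b) Make the Bregman step for this equation.

(c) Choose $j$ with probability proportional to $x_jt_j^2$, and replace $B$ by $B-i+j$. The choice $j=i$ is allowed.

To define the linear method, let $V\subset\mathbb R^n$ be a subspace of dimension $d\ge1$. Let $Y$ be an $n\times d$ matrix with orthonormal columns spanning $V$, and let $y_j^T$ be its rows. Then

$$\sum_jy_jy_j^T=I. \tag{2.3}$$

Call a set $S$ of indices *independent* if the vectors $y_j$, $j\in S$, are independent. A *basis for $V$* is an independent set of $d$ indices. Denote by $P_S$ the orthogonal projector in $\mathbb R^d$ onto $\{v: y_j^Tv=0\text{ for }j\in S\}$. If $F$ is independent and has $d-1$ elements, then $P_F=c_Fc_F^T$. Here $Yc_F$ is the unit vector of $V$, unique up to sign, that vanishes on $F$.

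**Method L.** Start with a basis $B$ for $V$ and a vector $v\in\mathbb R^d$. Repeat the following step.

(a) Choose $i\in B$ uniformly at random, and put $F=B-i$.

(b) Replace $v$ by $(I-\omega P_F)v$.

(c) Choose $j$ with probability $(y_j^Tc_F)^2$, and replace $B$ by $F+j$.

Unless otherwise stated, $\omega=1$. If the successive sets are $B_0,F_1,B_1,F_2,\dots$, the iteration matrix for $k$ steps is

$$Q_k=(I-\omega P_{F_k})\cdots(I-\omega P_{F_1}). \tag{2.4}$$

In either method, parts (a) and (c) without (b) will be called a *pivot*.

LEMMA 1. *Let $D=\operatorname{diag}(x^*)$ and $V=R(D^{1/2}A^T)$, and define $v$ by $Yv=D^{1/2}\xi$. Then the bases for $V$ are the bases of $A$. As $v\to0$:*

1. $\Delta(x)=\frac12|v|^2+O(|v|^3)$;
2. *part* (b) *of Method E maps $v$ to $(I-P_F)v+O(|v|^2)$, where $F=B-i$;*
3. *the probabilities in part* (c) *of Method E tend to $(y_j^Tc_F)^2$.*

*Proof.* The matrices $Y$ and $D^{1/2}A^T$ differ by a nonsingular right factor, so the bases agree. The first expansion follows from (2.2).

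The vector $D^{1/2}t$ lies in $V$ and vanishes on $F$, so it is a multiple of $Yc_F$. The equation for $\lambda$ is $\sum_jt_jx_j^*(e^{\xi_j+\lambda t_j}-1)=0$. Hence $\lambda=-t^TD\xi/t^TDt+O(|\xi|^2)$, which gives the second assertion. The probabilities tend to $x_j^*t_j^2/t^TDt=(y_j^Tc_F)^2$. ■

REMARK 1. Updating a dense tableau costs $O(mn)$ operations. For general $A$ our results therefore concern the number of steps, and we claim no saving over Newton's method with a direct solver. Section 5 gives a case in which the linear steps are very cheap.

We now give some background. The step (b) is due to Bregman [4]. Its overrelaxation for matrix scaling is analyzed in [6, 15, 21]. Random selection from a fixed list of equations is analyzed by Strohmer and Vershynin [20] for linear systems, and by Kostic and Salzo [14] for Bregman projections. Rodomanov and Kropotov [17] select blocks of coordinates with probabilities given by determinants. In all these results the rate depends on the conditioning of the problem. The idea of speeding up relaxation by redundant directions also underlies Griebel's interpretation of multilevel methods [7].

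The closest algorithms are the Laplacian solver of Kelner, Orecchia, Sidford, and Zhu [13] and its dual, due to Henzinger, Jin, Peng, and Williamson [8]. They relax along the fundamental cycles or cuts of one fixed spanning tree of low stretch. Their rates are independent of the weights, but they rely on the construction of such a tree. Our methods start from any basis and apply to every matrix.

The pivots of Method L form the known basis exchange walk for a determinantal distribution. Its spectral gap and mixing time were obtained by Anari, Liu, Oveis Gharan, Vinzant, and Vuong [1, 2], building on Kaufman and Oppenheim [12]. In equilibrium $\mathbb EP_F=I/d$, an identity of a kind familiar from volume sampling [5]. Independent samples of $F$ would therefore give the mean square factor $1-1/d$, but each sample would require a whole new basis. In Method L consecutive bases differ in at most one element, and the error is correlated with the basis. The main work below is to show that this dependence costs only a logarithmic factor.

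## 3. RATE OF CONVERGENCE

We begin with the standard sequential construction of a determinantal distribution [9]. Put $S_0=\emptyset$. Given $S_l=\{J_1,\dots,J_l\}$ with $l<d$, choose $J_{l+1}=j$ with probability

$$|P_{S_l}y_j|^2/(d-l). \tag{3.1}$$

These numbers sum to one by (2.3). By Gram-Schmidt orthogonalization, the sequence $(j_1,\dots,j_d)$ has probability $\det(y_{j_1},\dots,y_{j_d})^2/d!$. Hence $J_1,\dots,J_d$ are exchangeable, and $S_d$ has the distribution

$$\pi(B)=\det(Y_B)^2,$$

where $Y_B$ consists of the rows indexed by $B$.

A pivot of Method L draws $S_{d-1}$ given $S_d$, and then redraws $S_d$ given $S_{d-1}$. Thus $\pi$ is stationary. The polynomial $\sum_B\pi(B)\prod_{j\in B}z_j=\det(\sum_jz_jy_jy_j^T)$ is log-concave for $z>0$, so the following theorem applies to the pivots.

MIXING THEOREM [2, Theorem 1]. *Let $\pi$ be a distribution on sets of $d$ elements whose generating polynomial is log-concave on the positive orthant. Consider the walk that deletes a uniformly chosen element and then adds one with probability proportional to $\pi$ of the resulting set. From any set in the support, the walk is within total variation distance $\varepsilon$ of $\pi$ after $O(d\ln(2d/\varepsilon))$ steps, with an absolute constant.*

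We need two elementary properties of (3.1).

LEMMA 2. (i) *The matrices $M_l=P_{S_l}/(d-l)$, $0\le l\le d-1$, form a martingale. In particular $\mathbb EM_l=I/d$.*

(ii) *For $l\le d-2$ and every real function $\phi$,*

$$\mathbb E[\phi(J_{l+1})\phi(J_{l+2})\mid S_l]\le\big(\mathbb E[\phi(J_{l+1})\mid S_l]\big)^2.$$

*Proof.* Fix $S_l=S$, and put $w_j=P_Sy_j$ and $q=d-l$. Then $\sum_jw_jw_j^T=P_S$. If $w_j\ne0$, then $P_{S+j}=P_S-w_jw_j^T/|w_j|^2$. Averaging with the weights $|w_j|^2/q$ gives $(1-1/q)P_S$, which proves (i).

In (ii) the two variables have the same conditional distribution. We may therefore subtract the mean and assume $\sum_j\phi(j)|w_j|^2=0$. The pair $(i,j)$ has conditional probability

$$\frac{|w_i|^2|w_j|^2-(w_i^Tw_j)^2}{q(q-1)}.$$

So the left side of (ii) equals $-\big|\sum_j\phi(j)w_jw_j^T\big|^2/(q(q-1))\le0$. ■

Let $\mathcal L_l$ be the space of functions on independent sets of $l$ elements, with values in a fixed Euclidean space. Give it the inner product $\langle f,g\rangle=\mathbb E\,f(S_l)\cdot g(S_l)$ and the corresponding norm $\|\cdot\|$. Define $U_l:\mathcal L_l\to\mathcal L_{l+1}$ by

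$$(U_lf)(S)=\frac1{l+1}\sum_{i\in S}f(S-i)=\mathbb E[f(S_l)\mid S_{l+1}=S].$$

Its adjoint is $(U_l^*g)(S)=\mathbb E[g(S_{l+1})\mid S_l=S]$. Both operators are contractions, and both preserve constants and means. Let $K_l$ be the restriction of $I-U_l^*U_l$ to functions of mean zero.

The first assertion of the next lemma is the known spectral gap bound [1, 12]. The second comes from running the same induction on the inverse operators.

LEMMA 3. *For $1\le l\le d-1$ we have $K_l\succeq I/(l+1)$. Moreover, for $f\in\mathcal L_l$ of mean zero,*

$$\langle f,K_l^{-1}f\rangle\le\sum_{s=1}^l\frac{l+1}s\;\mathbb E\,\big|\mathbb E[f(S_l)\mid S_s]\big|^2. \tag{3.2}$$

*Proof.* Expand the square and use exchangeability. Then apply Lemma 2(ii) to each component. This gives

$$\begin{aligned}\|U_lf\|^2&=\frac{\|f\|^2}{l+1}+\frac l{l+1}\,\mathbb E\,f(S_{l-1}+J_l)\cdot f(S_{l-1}+J_{l+1})\\&\le\frac{\|f\|^2}{l+1}+\frac l{l+1}\,\|U_{l-1}^*f\|^2.\end{aligned}$$

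On functions of mean zero we thus have

$$K_l\succeq\frac l{l+1}\,(I-U_{l-1}U_{l-1}^*). \tag{3.3}$$

Since $U_0^*$ annihilates such functions, both assertions hold for $l=1$.

Let $l>1$. By induction $U_{l-1}$ has squared norm at most $1-1/l$ on functions of mean zero, and hence so has its adjoint. Then (3.3) gives $K_l\succeq I/(l+1)$. Inversion reverses the order of positive definite operators, and $(I-UU^*)^{-1}=I+U(I-U^*U)^{-1}U^*$. Therefore

$$K_l^{-1}\preceq\frac{l+1}l\,\big(I+U_{l-1}K_{l-1}^{-1}U_{l-1}^*\big).$$

Applying the induction hypothesis to $U_{l-1}^*f$ yields (3.2). ■

Write $U=U_{d-1}$. The next lemma is the central estimate. It says that a vector function which is everywhere orthogonal to $c_F$ must lose a definite part of its norm when it is averaged.

LEMMA 4. *Let $h\in\mathcal L_{d-1}$ take values in $\mathbb R^d$ and satisfy $P_Fh(F)=0$ for all $F$. Then $\|Uh\|^2\le(1-\gamma_d)\|h\|^2$.*

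*Proof.* If $d=1$, then $h=0$. Let $d\ge2$, and put

$$K=K_{d-1},\qquad v=\mathbb Eh,\qquad g=h-v,\qquad\mathcal E=\|h\|^2-\|Uh\|^2=\langle g,Kg\rangle.$$

By Lemma 3,

$$\|g\|^2\le d\,\mathcal E. \tag{3.4}$$

To bound $v$, consider the function $f(F)=P_Fv-v/d$, which has mean zero. The hypothesis on $h$ gives

$$\langle f,g\rangle=\langle f,h\rangle=-|v|^2/d. \tag{3.5}$$

By Lemma 2(i), $\mathbb E[f(S_{d-1})\mid S_s]=M_sv-v/d$. Since $M_s^2=M_s/(d-s)$,

$$\mathbb E\,|M_sv-v/d|^2=\frac{|v|^2}{d(d-s)}-\frac{|v|^2}{d^2}=\frac{s\,|v|^2}{d^2(d-s)}.$$

Substituting in (3.2), we find

$$\langle f,K^{-1}f\rangle\le\sum_{s=1}^{d-1}\frac{|v|^2}{d(d-s)}=\frac{H_{d-1}}d\,|v|^2.$$

Now (3.5) and the Cauchy-Schwarz inequality give

$$\frac{|v|^4}{d^2}\le\langle f,K^{-1}f\rangle\,\langle g,Kg\rangle\le\frac{H_{d-1}}d\,|v|^2\,\mathcal E.$$

Thus $|v|^2\le dH_{d-1}\mathcal E$. Adding (3.4), we obtain $\|h\|^2\le d(1+H_{d-1})\mathcal E$, as required. ■

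THEOREM 1. *Let $V$ be any subspace of dimension $d\ge1$.*

(i) *If $B_0$ has distribution $\pi$ and $0<\omega<2$, then for all $k\ge0$,*

$$\mathbb E|Q_k|^2\le d\,\big(1-\min(\omega,2-\omega)\,\gamma_d\big)^k. \tag{3.6}$$

(ii) *Let $\omega=1$ and $0<\varepsilon<1$. From any starting basis, $\mathbb E\|Q_k\|_2^2\le\varepsilon$ for all $k\ge Cd(1+\ln d)\ln(2d/\varepsilon)$, where $C$ is an absolute constant.*

*Proof.* Let the functions take values in the $d\times d$ matrices. Define

$$(\mathcal R_\omega G)(F)=(I-\omega P_F)\,G(F)\,(I-\omega P_F),\qquad\mathcal T_\omega=U\mathcal R_\omega U^*.$$

These operators are self-adjoint on $\mathcal L_{d-1}$ and $\mathcal L_d$ respectively. By the Markov property,

$$(\mathcal T_\omega^kG)(B)=\mathbb E[Q_k^TG(B_k)Q_k\mid B_0=B].$$

Taking for $G$ the constant function $I$, we get

$$\mathbb E|Q_k|^2=\langle I,\mathcal T_\omega^kI\rangle\le d\,\|\mathcal T_\omega\|^k. \tag{3.7}$$

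The operator $\mathcal R_1$ is an orthogonal projector. Each column of a function in its range satisfies the hypothesis of Lemma 4. Hence

$$\|\mathcal T_1\|=\|U\mathcal R_1\|^2\le1-\gamma_d.$$

For general $\omega$, put $\theta=|1-\omega|$. The operator $\mathcal R_\omega$ is the identity on the range of $\mathcal R_1$. On the orthogonal complement its eigenvalues belong to $\{1-\omega,(1-\omega)^2\}$. Consequently

$$|\langle G,\mathcal T_\omega G\rangle|\le\theta\|U^*G\|^2+(1-\theta)\langle G,\mathcal T_1G\rangle\le\big(1-(1-\theta)\gamma_d\big)\|G\|^2.$$

With (3.7), this proves (i).

For (ii), use the Mixing Theorem to choose $k_0=O(d\ln(2d/\varepsilon))$ so that the law of $B_{k_0}$ is within $\varepsilon/2$ of $\pi$. The spectral norm of $Q_k$ is at most that of the product of its last $k-k_0$ factors, which is at most one. Hence

$$\mathbb E\|Q_k\|_2^2\le\varepsilon/2+d(1-\gamma_d)^{k-k_0},$$

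and (ii) follows from (1.2). ■

We now return to the entropy problem.

THEOREM 2. *Let $A$ have rank $m$, let $u>0$, and suppose that* (1.1) *has a positive feasible point. From any basis and any $x^0$ of the form* (2.1), *the iterates of Method E converge to $x^*$ almost surely, and*

$$\limsup_{k\to\infty}|x^k-x^*|^{2/k}\le1-\gamma_m\qquad\text{almost surely.}$$

*Proof.* The numbers $\Delta_k=\Delta(x^k)$ do not increase. So the iterates stay in the set $\Omega$ of vectors (2.1) with $\Delta\le\Delta_0$, which is a compact subset of the positive orthant.

Divide the steps into blocks of length $m$. Call a block *complete* if it chooses the elements of the current basis in increasing order and has $j=i$ at every pivot. Since $t_i=1$ and $\Omega$ is compact, the conditional probability that a block is complete, given the past, is bounded below by a positive constant. Almost surely, then, infinitely many blocks are complete.

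Suppose a complete block leaves $\Delta$ unchanged. Then every $\lambda$ in it is zero, so its starting point satisfies $Ax=b$. This gives $\xi^T(x-x^*)=0$, and hence $x=x^*$. There are finitely many bases. By continuity and compactness, for each $\eta>0$ complete blocks therefore reduce $\Delta$ by at least a fixed positive amount on $\Omega\cap\{\Delta\ge\eta\}$. It follows that $\Delta_k\to0$ almost surely.

Fix $\sigma$ with $1-\gamma_m<\sigma<1$, and let $V$ be as in Lemma 1. By (3.6), we can choose $N$ so that for every basis $B$,

$$\mathbb E\big[\,|Q_N|^2\mid B_0=B\big]\le\frac{m(1-\gamma_m)^N}{\pi(B)}\le\frac12\sigma^N.$$

Only finitely many sequences of choices are possible in $N$ steps. By Lemma 1, as $v\to0$ the probability of each sequence under Method E tends to its probability under Method L. The resulting error is $Q_Nv+O(|v|^2)$. Hence there is an $\eta>0$ such that

$$\mathbb E[\Delta_{k+N}\mid x^k,B_k]\le\sigma^N\Delta_k\qquad\text{whenever }\Delta_k\le\eta.$$

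Let $\kappa$ be the first index with $\Delta_\kappa\le\eta$. It is almost surely finite, and the inequality $\Delta_k\le\eta$ persists for $k\ge\kappa$. So $\sigma^{-lN}\Delta_{\kappa+lN}$, $l=0,1,\dots$, is a nonnegative supermartingale, and it is almost surely bounded. By monotonicity, $\limsup\Delta_k^{1/k}\le\sigma$.

Finally, $|x-x^*|^2=O(\Delta(x))$ near $x^*$. Letting $\sigma$ decrease to $1-\gamma_m$ along a sequence completes the proof. ■

REMARK 2. Theorem 2 is asymptotic, like the results of [6]. The time needed to reach the asymptotic regime may depend on the data.

## 4. SIDE CONDITIONS FOR WHICH THE BOUND IS SHARP

A product of fewer than $d$ matrices $I-\omega cc^T$ fixes a nonzero vector. So no choice of directions gives $\|Q_k\|_2<1$ in fewer than $d$ steps. We now show that for Method L the additional logarithm in $1/\gamma_d$ is also necessary.

THEOREM 3. *Let $\omega=1$ and $d\ge2$. There are a subspace $V$ of dimension $d$ and numbers $\alpha>0$ and $\mu\ge0$ such that, when $B_0$ has distribution $\pi$,*

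$$\mathbb E|Q_k|^2\ge\alpha\mu^k\quad\text{for all }k,\qquad\mu\ge1-\frac{12}{d(H_d-1)}.$$

*Proof.* We make three estimates for arbitrary $V$, and choose $V$ at the end.

Restrict $\mathcal T_1$ to functions whose values are symmetric matrices. Let $\mu$ be its largest eigenvalue, and $\Phi$ an eigenfunction scaled so that $-I\preceq\Phi(B)\preceq I$ for all $B$. The operator $\mathcal T_1$ preserves positive semidefiniteness of the values. Therefore

$$0\le\langle I-\Phi,\mathcal T_1^k(I+\Phi)\rangle=\mathbb E|Q_k|^2-\mu^k\|\Phi\|^2,$$

and we may take $\alpha=\|\Phi\|^2$.

To bound $\mu$, put

$$\Psi=\sum_{l=0}^{d-1}\frac{I-P_{S_l}}{d-l},\qquad G(F)=\mathbb E[\Psi\mid S_{d-1}=F].$$

Since $P_F(I-P_S)=0$ for $S\subset F$, we have $\mathcal R_1G=G$. By Lemma 2(i), $\mathbb EG=(H_d-1)I$. Hence

$$1-\mu\le\frac{\|G\|^2-\|UG\|^2}{\|G\|^2}\le\frac{\mathbb E\,|G(S_{d-1})-(UG)(S_d)|^2}{d(H_d-1)^2}. \tag{4.1}$$

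Next, move $J_d$ to an independent, uniformly chosen position $p\in\{1,\dots,d\}$. Let $\Psi'$ be formed from the new sequence as $\Psi$ was from the old one. Given $S_{d-1}$ and $S_d$, the new sequence is a uniform ordering of $S_d$. The conditional means of $\Psi$ and $\Psi'$ are thus $G(S_{d-1})$ and $(UG)(S_d)$. By Jensen's inequality, the last numerator in (4.1) is at most $\mathbb E|\Psi-\Psi'|^2$.

Let $q_l$ and $w_l$ be the unit vectors along $P_{S_{l-1}}y_{J_l}$ and $P_{S_{l-1}}y_{J_d}$ respectively. Then

$$\Psi-\Psi'=\sum_{l=p}^{d-1}\frac{q_lq_l^T}{d-l}-\sum_{l=p}^{d-1}\frac{w_lw_l^T}{d-l}.$$

Both sums are positive semidefinite, so their inner product is nonnegative. The $q_l$ are orthonormal. With $\rho_l=|P_{S_{l-1}}y_{J_d}|^2$, we have $(w_l^Tw_s)^2=\rho_s/\rho_l$ for $l\le s$. Consequently

$$\mathbb E|\Psi-\Psi'|^2\le\sum_{l=1}^{d-1}\frac1{(d-l)^2}+2\sum_{1\le l\le s\le d-1}\frac{\mathbb E(\rho_s/\rho_l)}{(d-l)(d-s)}. \tag{4.2}$$

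We now choose $V$. Let $\nu$ be a probability measure on finitely many unit vectors $\theta_j\in\mathbb R^d$, invariant under permutations and sign changes of the coordinates. The vectors $y_j=(d\,\nu(\theta_j))^{1/2}\theta_j$ satisfy (2.3), and so define a subspace. The directions $(\theta_{J_1},\dots,\theta_{J_d})$ have density $d^d\det^2/d!$ with respect to $\nu^{\otimes d}$.

Let such measures $\nu$ converge weakly to the uniform measure on the sphere. The ratio $\rho_s/\rho_l$ lies in $[0,1]$ and is continuous where the determinant is nonzero. Its product with $\det^2$ is therefore continuous everywhere. So the expectations on the right of (4.2) converge to those for the uniform measure.

For the uniform measure, condition on the first $d-1$ directions. The last direction then has density proportional to its squared component along $q_d$. In the coordinates $q_1,\dots,q_d$, its squared components are thus distributed as independent chi-squared variables with $1,\dots,1,3$ degrees of freedom, divided by their sum. Hence $\rho_s/\rho_l$ has mean

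$$\frac{d-s+3}{d-l+3}\le\frac{4(d-s)}{d-l+3}.$$

The limit of the right side of (4.2) is therefore strictly less than

$$2+8\sum_{l=1}^{d-1}\frac1{d-l+3}\le2+8(H_d-1)\le12(H_d-1).$$

The same bound then holds for some finitely supported $\nu$, and (4.1) completes the proof. ■

REMARK 3. Every subspace $V$ arises in Lemma 1: take $A=Y^T$, $u_j=e$, and $b=A(1,\dots,1)^T$. Theorem 3 concerns the mean square rate of the linearized method. We do not claim that the almost sure rate in Theorem 2 is sharp.

## 5. APPLICATIONS WITH TRANSPORTATION CONSTRAINTS

Let $A$ be the node-arc incidence matrix of a connected directed graph with $m+1$ nodes and $n$ arcs, with one row removed. This covers the scaling of a nonnegative matrix with connected bipartite pattern to given row and column sums. One changes the signs of the column equations, and the arcs are the nonzero entries.

The bases of $A$ are the spanning trees. A tableau row $t\in\{-1,0,1\}^n$ is the cut obtained by removing one tree arc. With $s_\pm=\sum_{t_j=\pm1}x_j$, the Bregman step solves

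$$s_+e^\lambda-s_-e^{-\lambda}=\tau, \tag{5.1}$$

which is a quadratic equation in $e^\lambda$. So Method E rescales all the nodes on one side of the cut together. It then reconnects the tree by an arc of the cut, chosen with probability proportional to $x_j$. A direct implementation takes $O(n)$ operations per step.

REMARK 4. For the $3\times3$ matrix $C$ of [6, Sec. 7], alternate row and column scaling had an observed convergence factor above $0.995$ per cycle. Here $m=5$ and $\gamma_5=12/185$. By Theorem 2, five steps of Method E asymptotically multiply the error by at most $(173/185)^{5/2}<0.85$. This holds for every $3\times3$ problem satisfying our assumptions.

Method L can also serve as the inner iteration of Newton's method, in place of SOR. The Newton equations are

$$AXA^T\lambda^*=r,\qquad X=\operatorname{diag}(x),\quad r=b-Ax. \tag{5.2}$$

Put $\hat A=AX^{1/2}$. Then $z^*=\hat A^T\lambda^*$ is the solution of $\hat Az=r$ of least norm. The difference between any solution $z$ and $z^*$ lies in $V=N(\hat A)$.

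We apply Method L to this subspace, assuming $d=n-m\ge1$. Its bases are the complements of the spanning trees. Since $z^*\perp V$, the step can be carried out without knowing $z^*$. In terms of a tree $T$ and the flow $f=X^{1/2}z$ it reads as follows.

(a) Choose an arc $i\notin T$ uniformly. Let $g\in\{-1,0,1\}^n$ be the signed cycle that it closes.

(b) Replace $f$ by $f-\dfrac{g^TX^{-1}f}{g^TX^{-1}g}\,g$.

(c) Choose an arc $j$ of the cycle with probability proportional to $1/x_j$, and replace $T$ by $T+i-j$.

The complete procedure has four stages. First, make $k_0$ pivots from any spanning tree, arriving at a tree $T_0$. Second, solve $Af=r$ with $f$ supported on $T_0$. Third, make $k$ full steps. Finally, determine $\lambda$ from $(A^T\lambda)_j=f_j/x_j$, $j\in T_0$.

THEOREM 4. *Let $A$ be as in this section, with $n>m$, and let $0<\varepsilon,\delta<1$. There are $k_0$ and $k$, depending only on $m,n,\varepsilon,\delta$, such that for every $x>0$ and every $r$ the procedure gives*

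$$|\hat A^T(\lambda-\lambda^*)|\le\varepsilon\,|\hat A^T\lambda^*|$$

*with probability at least $1-\delta$. It uses $O\big(n\ln^2n\,\ln(n/(\varepsilon\delta))\big)$ arithmetic operations, comparisons, and uniform random numbers.*

*Proof.* By the Mixing Theorem, with $k_0=O(n\ln(n/\delta))$ we may assume that the complement of $T_0$ has distribution $\pi$, at a cost of $\delta/3$ in probability. Complementary minors of an orthogonal matrix agree up to sign. Hence the probability that $T_0=T$ is proportional to $\det(\hat A_T)^2$.

Let $Z$ be the $n\times n$ matrix whose rows indexed by $T_0$ form $\hat A_{T_0}^{-1}\hat A$, the other rows being zero. The starting vector is $z^0=Zz^*$, and $|z^0-z^*|\le|z^0|$ by orthogonality. The output satisfies $\hat A^T\lambda=Z^Tz^k$, and $Z^Tz^*=z^*$. Therefore

$$|\hat A^T(\lambda-\lambda^*)|=|Z^T(z^k-z^*)|\le|Z|^2\,|Q_k|\,|z^*|. \tag{5.3}$$

We bound $|Z|$ by a standard volume sampling computation; compare [3]. For $i\in T_0$ and $j\notin T_0$, Cramer's rule gives

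$$Z_{ij}^2=\det(\hat A_{T_0-i+j})^2/\det(\hat A_{T_0})^2.$$

Each tree arises as $T_0-i+j$ in at most $md$ ways. Hence $\mathbb E|Z|^2\le m+md\le n^2$. By Markov's inequality and (3.6), outside an event of probability $2\delta/3$,

$$|Z|^2\le3n^2/\delta,\qquad|Q_k|^2\le3d(1-\gamma_d)^k/\delta.$$

In view of (5.3), $k=O\big(n\ln n\,\ln(n/(\varepsilon\delta))\big)$ steps suffice.

It remains to implement a step in $O(\ln n)$ amortized operations. Store $T$ as a dynamic tree [19], as is done for the pivots alone in [2, 18]. This structure supports linking, cutting, and exposing a tree path as a binary search tree within that bound. For each stored subpath, keep the two sums $\sum1/x_j$ and $\sum g_jf_j/x_j$, where $g_j=\pm1$ is the orientation of arc $j$ along the subpath.

Both sums are additive under concatenation, and reversal changes the sign of the second. Adding $ag$ to the flow increases the second sum by $a$ times the first, so it can be recorded as a pending update. This implements (b). For (c), first decide between $i$ and the tree path. In the latter case descend the search tree, using the first sums as weights, and splay the selected arc. The two solves on $T_0$ take $O(n)$ operations. ■

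REMARK 5. The corresponding solver of [13, Theorem 3.2] first constructs a tree of low stretch, and its bound has an additional factor $\ln\ln m$. Asymptotically faster Laplacian solvers are known [10]. Theorem 4 shows that nearly linear time already follows from Theorem 1, which holds for all matrices. The graph is used only to make the operations cheap.

## 6. MATRIX BALANCING

Let $W$ be an irreducible matrix of order $m+1$, and let $1\le p<\infty$. Balancing $W$ in the $l_p$-norm is a case of (1.1) [6, Lemma 7]. The arcs are the nonzero off-diagonal entries, $A$ is as in Sec. 5, and $b=0$. The vectors (2.1) list the $p$th powers of the moduli of these entries in the matrices diagonally similar to $W$. Irreducibility provides a positive feasible point. Since $Ax^*=0$ implies $\xi^Tx^*=0$,

$$\Delta(x)=\sum_jx_j-\sum_jx_j^*. \tag{6.1}$$

Osborne's method [16] uses the cuts that separate one node from the rest. With random tree cuts we obtain a rate that holds from the first step, provided that extra pivots are allowed. Karzanov and McCormick [11] obtained polynomial methods for problems of this type by computing a suitably steep cycle or cut at each step. Here no such search is made.

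THEOREM 5. *There is an absolute constant $C$ with the following property. Apply Method E to the balancing problem for an irreducible matrix of order $m+1$. Before each step, make $\lceil Cm\ln(2m)\rceil$ extra pivots with $x$ held fixed. Then from every starting basis and every $x^0$ of the form* (2.1),

$$\mathbb E\,\Delta(x^k)\le\Big(1-\frac1{2m(m+4)}\Big)^k\Delta(x^0),\qquad k=0,1,\dots.$$

*Proof.* Fix $x$. By (5.1) with $\tau=0$ and by (6.1), the step for the cut $t$ decreases $\Delta$ by

$$\big(\sqrt{s_+}-\sqrt{s_-}\big)^2\ge\frac{(s_+-s_-)^2}{2(s_++s_-)}=\frac{(t^Tx)^2}{2\,t^TXt}. \tag{6.2}$$

The extra pivots are those of Method L for $V=R(X^{1/2}A^T)$. Let $a$ be the orthogonal projection of the vector $\sqrt x$ onto $V$. The right side of (6.2) equals $\frac12(a^TYc_F)^2$. If the basis has distribution $\pi$, then by Lemma 2(i) the expected decrease is at least $|a|^2/(2m)$.

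We claim that

$$\Delta(x)\le\tfrac12(m+4)\,|a|^2. \tag{6.3}$$

Put $z=x-X^{1/2}a$. Then $Az=0$ and $\sum_j(z_j-x_j)^2/x_j=|a|^2$. Split $z=z^+-z^-$ into its positive and negative parts. Since $4x_jz_j^-\le(z_j-x_j)^2$, we have $\sum_jz_j^-\le|a|^2/4$.

The flows $z^+$ and $z^-$ have the same excess at every node. By flow decomposition, $z^+=w+w'$, where $w\ge0$ is a circulation and $w'\ge0$ is a sum of flows along simple paths with total value at most $\sum_jz_j^-$. A simple path has at most $m$ arcs, so

$$\sum_jw_j'\le m|a|^2/4.$$

Since $w^T\xi=0$, we obtain from (6.1), with $0\ln0=0$,

$$\sum_j\Big(w_j\ln\frac{w_j}{x_j}-w_j+x_j\Big)=\Delta(x)+\sum_j\Big(w_j\ln\frac{w_j}{x_j^*}-w_j+x_j^*\Big)\ge\Delta(x).$$

Using $\ln s\le s-1$ on the left gives $\Delta(x)\le\sum_j(w_j-x_j)^2/x_j$.

If $w_j\ge x_j$, then $0\le w_j-x_j\le z_j-x_j$. Otherwise $0<x_j-w_j\le|z_j-x_j|+\min(w_j',x_j)$. In both cases

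$$\frac{(w_j-x_j)^2}{x_j}\le\frac{2(z_j-x_j)^2}{x_j}+2w_j'.$$

Summing over $j$ proves (6.3).

Under $\pi$ the expected decrease is thus at least $\Delta(x)/(m(m+4))$. By the Mixing Theorem, for a suitable $C$ the extra pivots bring the law of the basis within total variation distance $1/(2m(m+4))$ of $\pi$. Every decrease lies between $0$ and $\Delta(x)$. The actual expected decrease is therefore at least $\Delta(x)/(2m(m+4))$, and induction on $k$ completes the proof. ■
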